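# Signed Clique Family Inequalities for the Stable Set Polytope of Glued Perfect Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Edmonds' description of the matching polytope extends, through Oriolo's clique family inequalities, to the stable set polytope (SSP) of quasi-line graphs. This is the Ben Rebea theorem. Apart from the fuzzy circular interval graphs, every connected quasi-line graph is a *gluing*: one takes a perfect graph, marks some cliques by simplicial vertices, called terminals, and merges groups of marked cliques into larger cliques.

We allow cliques to enter a family with a negative sign. We prove that trivial, clique and signed clique family inequalities describe the SSP of every gluing of a perfect graph in which no induced tree contains three terminals. The condition is exact: if it fails, the description fails for a gluing of eight copies of the graph. If the condition holds and the clique matrix before gluing is totally unimodular, then unsigned families, rounded modulo two, suffice. In general the signs are needed: some of our graphs on $N$ vertices require $\Omega(\sqrt{N/\log N})$ rounds of unsigned rounding.

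Keywords: *polyhedral combinatorics, clique family inequalities, quasi-line graphs, perfect graphs.*

**Premise.** The conjecture stated in [14] is now a theorem [9], and we take it as our starting point. Our inequalities dominate those of [14], so by [9] they describe the SSP of every quasi-line graph; we do not reprove this. Their validity is an instance of mixed-integer rounding. The new results are Theorems 5.1–5.3, which say when they are sufficient, and Theorem 4.3, which separates them from the unsigned inequalities.

## 1 Introduction

In 2003 Oriolo [14] associated with a family of cliques and an integer $p$ an inequality that is valid for the SSP of any graph. He conjectured that these inequalities do for quasi-line graphs what the odd set inequalities [8] do for line graphs. In 2005 Chudnovsky and Seymour [5] showed that a connected quasi-line graph is either a fuzzy circular interval graph or a composition of fuzzy linear interval strips, and they settled the conjecture in the second case. Eisenbrand, Oriolo, Stauffer and Ventura [9] settled the first.

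Two later lines of work are closest to ours. Pêcher and Wagler [16] strengthened the inequalities, and in 2021 Letchford and Ventura [12] strengthened them further by mixed-integer rounding. Faenza, Oriolo and Stauffer [10], building on [15], studied compositions of arbitrary strips, each attached along at most two cliques. They obtained extended formulations, a separation routine, and a procedure that derives a linear description from descriptions of polytopes associated with the strips.

Here we replace the strips by an arbitrary perfect graph, attached along any number of cliques. We replace claw-freeness by a much weaker condition: no claw extends to an induced tree that reaches three terminals. Theorem 5.1 gives an explicit description of the SSP under this condition, and Theorem 5.2 shows that the condition cannot be relaxed. The class contains:

- all perfect graphs and all line graphs;
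- all connected quasi-line graphs that are not fuzzy circular interval;
- all graphs that become perfect when one edge is deleted;
- all complete joins of odd holes.

The proof starts from the three-in-a-tree theorem [6], which was applied to stable set algorithms in [3]. That theorem yields strips whose ends need not be cliques, together with additional pieces, so the results of [10] do not apply. We use perfection to recolour these pieces and to choose the signs.

Several ideas are borrowed. Replacing a strip by a matching gadget comes from [10, 15], and measuring the colours shared by its two ends is used in [11]. Recolouring with the help of an extra vertex is a device from the treatment of skew partitions in [4].

Section 2 introduces gluings and their decomposition. Section 3 studies a single strip. Section 4 introduces the signed inequalities and compares them with the unsigned ones. Section 5 contains the description and its converse, and Section 6 lists open questions.

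### 1.1 Notations and definitions

Graphs are finite and simple, and we identify a vertex set with the subgraph it induces. A clique may be empty, and a family may have repeated members. We write $x(K)=\sum_{v\in K}x_v$ and $s_K(x)=1-x(K)$. The maximum of $x(K)$ over the cliques $K\subseteq A$ is denoted by $\omega_x(A)$.

$STAB(G)$ is the convex hull of the stable sets of $G$, and
$$Fract(G)=\{x\ge 0: s_K(x)\ge0 \text{ for every clique } K\}.$$
The two coincide when $G$ is perfect [7]. A perfect graph has no odd hole. Perfection is preserved by taking induced subgraphs and complete joins, and by adding a *simplicial* vertex, that is, one whose neighbourhood is a clique. For linear programming and total unimodularity see [18].

A *palette* is a finite union $L$ of intervals $[s,t)\subseteq[0,1)$. Its points are *colours* and $|L|$ is its measure. A *colouring* of $(G,x)$ in $L$ gives each vertex $u$ a palette $c(u)\subseteq L$ of measure $x_u$, so that adjacent vertices get disjoint palettes. By default $L=[0,1)$. We put $c(A)=\bigcup_{u\in A}c(u)$.

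Thus $x\in STAB(G)$ if and only if $(G,x)$ has a colouring. If $G$ is perfect, a colouring in $L$ exists if and only if $\omega_x(G)\le|L|$. We may *permute* colours by cutting and rearranging intervals. The *weight of $u$ in $L$* is $|c(u)\cap L|$. To *recolour $W$ inside $L$* is to replace the sets $c(u)\cap L$, $u\in W$, by a colouring of $W$ in $L$ with these weights.

## 2 From quasi-line graphs to gluings

We first recall the two descriptions that we extend.

**Theorem 2.1** [8] *A vector $y\ge0$ on the edges of a graph is a convex combination of matchings if and only if $y(\delta(v))\le1$ for every vertex $v$, and $y(E[W])\le(|W|-1)/2$ for every vertex set $W$ of odd size.*

Let $\mathcal F$ be a family of $n$ cliques, let $p\ge2$, and let $r=n\bmod p$. Let $I$ be the set of vertices lying in at least $p$ members of $\mathcal F$, and $O$ the set of those lying in exactly $p-1$. The *clique family inequality* [14] is
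$$x(I)+\frac{p-r-1}{p-r}\,x(O)\le\Big\lfloor \frac np\Big\rfloor. \tag{1}$$

**Theorem 2.2** [5, 9] *If the neighbourhood of every vertex of $G$ is covered by two cliques, that is, if $G$ is quasi-line, then $STAB(G)$ consists of the points of $Fract(G)$ that satisfy all inequalities (1).*

A *frame* is a pair $(P,Z)$, where $P$ is a perfect graph and $Z$ is a stable set of simplicial vertices, called *terminals*. The clique $X_z=N(z)$ is the *port* of $z\in Z$. Partition $Z$ into classes so that the ports in each class are pairwise disjoint. The corresponding *gluing* is obtained from $P-Z$ by turning the union of the ports of each class into a clique, called a *hub*.

The frame is *constricted* if no induced tree of $P$ contains three terminals. This holds, in particular, if each component has at most two terminals. Hence every composition of perfect strips is a gluing of a constricted frame, and this includes compositions of fuzzy linear interval strips.

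For another example, take a complete join of odd holes and delete one edge $u_iu_i'$ from each hole. What remains is perfect. Gluing the two ports $\{u_1,u_2,\dots\}$ and $\{u_1',u_2',\dots\}$ restores the join.

A *decomposition* of $(P,Z)$ consists of:

- a graph $H$, whose vertices we call *nodes*;
- a partition of $V(P)$ into possibly empty sets $\eta(e)$, $\eta(v)$, $\eta(D)$, indexed by the edges, nodes and triangles of $H$;
- for each edge $e=vw$, two subsets $\eta(e,v),\eta(e,w)$ of the *strip* $\eta(e)$, called its *ends*.

Put $C_e=\eta(e,v)\cap\eta(e,w)$. We require the following.

1. For $e\ne f$, vertices $u\in\eta(e)$ and $u'\in\eta(f)$ are adjacent if and only if $e$ and $f$ share a node $v$ with $u\in\eta(e,v)$ and $u'\in\eta(f,v)$.
2. All neighbours of $\eta(v)$ outside $\eta(v)$ lie in ends $\eta(e,v)$.
3. All neighbours of $\eta(D)$ outside $\eta(D)$ lie in sets $C_e$ with $e$ an edge of $D$.
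4. Each $z\in Z$ has a *terminal node* $w_z$, of degree one, whose only end is $\{z\}$.

We use the following part of the three-in-a-tree theorem.

**Theorem 2.3** [6] *If $P$ is connected, $|Z|\ge2$, and no induced tree of $P$ contains three vertices of $Z$, then $(P,Z)$ has a decomposition.*

**Lemma 2.4** *A constricted frame has a decomposition in which every node either has degree one and an end of size at most one, or has degree at least three and only non-empty ends.*

*Proof.* We treat each component separately. If it has at most two terminals, let $H$ be a single edge. Otherwise apply Theorem 2.3 and choose a decomposition minimizing $|V(H)|+|E(H)|$.

Suppose that $\eta(e,v)=\emptyset$, where $e=uv$. Then $v$ is not a terminal node. Neither is $u$, since otherwise $\eta(e)\cup\eta(u)$ would have no outside neighbour and would contain exactly one terminal. Delete $e$, move $\eta(e)$ into $\eta(u)$, and for each triangle $uvw$ move $\eta(uvw)$ into $\eta(w)$. This gives a smaller decomposition. So all ends are non-empty.

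Now let $v$ be a non-terminal node of degree at most two. If $v$ is isolated, then $\eta(v)=\emptyset$ by connectivity, and we delete $v$. If $e=uv$ is its only edge, then $u$ is not a terminal node, again by connectivity. We delete $v$ and move $\eta(e)\cup\eta(v)$ into $\eta(u)$.

If $v$ has two edges $uv,vw$, delete $v$ and add the edge $uw$ if it is absent. Give this edge the strip
$$\eta(uv)\cup\eta(v)\cup\eta(vw)\cup\eta(uw)\cup\eta(uvw),$$
with ends $\eta(uv,u)\cup\eta(uw,u)$ and $\eta(vw,w)\cup\eta(uw,w)$. Undefined sets are taken to be empty. In each case the decomposition becomes smaller, a contradiction. □

For $A,B\subseteq V(R)$, let $R^{A,B}$ be the graph $R$ with two new non-adjacent vertices $z_A,z_B$, whose neighbourhoods are $A$ and $B$.

**Lemma 2.5** *In a decomposition as in Lemma 2.4, let $e=vw$, $S=\eta(e)$, $A=\eta(e,v)$ and $B=\eta(e,w)$. Then $S^{A,B}$ and $(S\cup\eta(v))^{\emptyset,B}$ are perfect. So is $(\eta(D)\cup C_e)^{\emptyset,C_e}$, for every triangle $D$ containing $e$.*

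*Proof.* A new vertex whose neighbourhood is a clique is simplicial and can be added last. We find the other new vertices inside $P$.

If an end is not a clique, its node has degree at least three. We take $z_A$ in an end $\eta(vu,v)$ with $u\neq w$, and $z_B$ in an end $\eta(wu',w)$ with $u'\ne v$. If both are needed, we choose $u\ne u'$, so that they are non-adjacent. The vertex $z_B$ has no neighbour in $\eta(v)$.

For the last graph, $v$ has degree at least three, and we take a vertex of $\eta(vu,v)$ with $u\notin D$. □

## 3 Colourings of a strip

**Lemma 3.1** *Let $R^{A,B}$ be perfect and let $\omega_y(R)\le|L|$. Then $(R,y)$ has a colouring in $L$ with $|c(A)|=\omega_y(A)$ and $|c(B)|=\omega_y(B)$. Moreover, $c(B)$ can be placed in any given palette $M\subseteq L$ with $|M|\ge\omega_y(B)$.*

*Proof.* Give $z_A$ and $z_B$ the weights $|L|-\omega_y(A)$ and $|L|-\omega_y(B)$. Colour $R^{A,B}$ in $L$, and then permute colours. □

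For the rest of this section, $S^{A,B}$ is perfect and $x\in Fract(S)$. Put $a=\omega_x(A)$ and $b=\omega_x(B)$, and let
$$\kappa=\min_c|c(A)\cap c(B)|,\qquad \rho=\min_c|c(A)\cup c(B)|,$$
where $c$ ranges over the colourings of $(S,x)$. Both are values of linear programs over the convex combinations of stable sets that give $x$. Clearly
$$\kappa\ge\max\{\omega_x(A\cap B),\,a+b-1\},\qquad \rho\ge\max\{a,b\}.$$
We call $\kappa$, or $\rho$, *loose* if its bound holds with equality, and *rigid* otherwise.

**Lemma 3.2** *We have $\kappa+\rho\le a+b$. If palettes $L_A,L_B$ have measures $a,b$ and*
$$\kappa\le|L_A\cap L_B|\le a+b-\rho,$$
*then $(S,x)$ has a colouring with $c(A)=L_A$ and $c(B)=L_B$.*

*Proof.* Take any colouring $c$. By Lemma 3.1 we can recolour $S$ inside $c(A)$ so that $A$ uses measure $a$ and $B$ gets no new colour. Then do the same with $A$ and $B$ exchanged. Neither $c(A)$ nor $c(B)$ has grown, and their measures are now $a$ and $b$.

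Applied to optimal colourings, this gives colourings with $|c(A)|=a$ and $|c(B)|=b$ in which $|c(A)\cap c(B)|$ equals $\kappa$ and $a+b-\rho$, respectively. In particular $\kappa\le a+b-\rho$. Rescaling one into $[0,\theta)$ and the other into $[\theta,1)$ gives every intermediate value. Finally, permute colours. □

A *rung* is the interior of an induced path from $z_A$ to $z_B$ in $S^{A,B}$. It has exactly one vertex in $A$ and exactly one in $B$.

**Lemma 3.3**

*(i) If $\kappa$ is rigid, some rung has an odd number of vertices.*

*(ii) If $\rho$ is rigid, some rung has an even number of vertices.*

*(iii) If $S^{A,B}$ stays perfect when the edge $z_Az_B$ is added, then $\kappa$ is loose.*

*Proof.* For (i) and (ii), take an optimal colouring with $|c(A)|=a$ and $|c(B)|=b$. Give $z_A$ and $z_B$ the complements of $c(A)$ and $c(B)$. We choose two intervals of the same positive length on which the colour classes are constant, say $T$ and $T'$.

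In (i) we have $\kappa>0$ and $1-a-b+\kappa>0$. So we can choose $T$ to contain both new vertices and $T'$ to contain neither. In (ii) we have $\rho>a$ and $\rho>b$. So we can choose $T$ to contain only $z_A$ and $T'$ to contain only $z_B$.

Suppose that $z_A$ and $z_B$ lie in different components of $T\triangle T'$. Exchange the two intervals on the component of $z_A$. In (i) the colours missing both new vertices now have measure less than $\kappa$. In (ii) the colours missing at least one of them have measure less than $\rho$. Either contradicts optimality. So the bipartite graph $T\triangle T'$ contains a path from $z_A$ to $z_B$, and a shortest one gives the required rung.

For (iii), give $z_A$ and $z_B$ non-negative weights, at most $1-a$ and $1-b$ respectively, with sum $\min\{2-a-b,\,1-\omega_x(A\cap B)\}$. The graph with the added edge then has a colouring. In it $c(z_A)$, $c(z_B)$ and $c(A)\cap c(B)$ are pairwise disjoint, which gives the required upper bound on $\kappa$. □

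An *$A$-form* is a rational convex combination of functions $y\mapsto y(Q)$, where $Q\subseteq A$ is a clique. It is *pure* if only one clique is used.

**Lemma 3.4** *For each of the following statements there are a rational affine function $\varphi$, an $A$-form $\gamma_A$ and a $B$-form $\gamma_B$ that satisfy it.*

*(0) $\varphi(x)=\kappa$, and $\gamma_A-\varphi$ and $\gamma_B-\varphi$ are non-negative on $Fract(S)$. If $\kappa$ is loose, both forms are pure, and all coefficients of $\varphi$, including its constant term, are integers.*

*(1) $\varphi(x)=\rho$, and $\gamma_A+\gamma_B-\varphi$ and $1-\varphi$ are non-negative on $Fract(S)$. If $\rho$ is loose, both forms are pure and one of them is zero.*

*Proof.* Let $Q_A,Q_B,Q$ be cliques of maximum $x$-weight in $A$, $B$, $A\cap B$. If $\kappa$ is loose, take either $\varphi=\gamma_A=\gamma_B=y(Q)$, or $\gamma_A=y(Q_A)$, $\gamma_B=y(Q_B)$ and $\varphi=\gamma_A+\gamma_B-1$. If $\rho$ is loose, say $\rho=a$, take $\varphi=\gamma_A=y(Q_A)$ and $\gamma_B=0$.

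In general, regard $\kappa$ and $\rho$ as functions on $Fract(S)$. By linear programming duality, each is the maximum of finitely many rational affine functions. Let $\varphi$ be one that attains the maximum at $x$. By Lemma 3.1,
$$\kappa(y)\le\min\{\omega_y(A),\omega_y(B)\},\qquad \rho(y)\le\min\{1,\ \omega_y(A)+\omega_y(B)\}.$$
So in case (0), for every $y\in Fract(S)$ some $A$-form is at least $\varphi$ at $y$. By the minimax theorem, one $A$-form works for all $y$. The same argument applies to $B$-forms and, in case (1), to sums $\gamma_A+\gamma_B$. □

## 4 Signed clique family inequalities

Let $\mathcal F^+$ and $\mathcal F^-$ be families of cliques of a graph $G$, and put $n=|\mathcal F^+|-|\mathcal F^-|$. Let $d_v$ be the number of members of $\mathcal F^+$ containing $v$, minus the number of members of $\mathcal F^-$ containing $v$. For an integer $p\ge1$, write $n=pq+r$ with $0\le r<p$, and set
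$$f(d)=\Big\lfloor \frac dp\Big\rfloor+\frac{\max\{0,\ (d\bmod p)-r\}}{p-r}.$$

**Theorem 4.1** *The following signed clique family inequality is valid for $STAB(G)$:*
$$\sum_v f(d_v)\,x_v-\frac1{p-r}\sum_{K\in\mathcal F^-}s_K(x)\le q. \tag{2}$$

*Proof.* This is the mixed-integer rounding argument [13]. Put $g_v=f(d_v)$ and $h_v=\lceil g_v\rceil$. Then $(p-r)g_v+rh_v\le d_v$, with equality when $d_v\bmod p>r$. On $Fract(G)$ we have $dx\le n+\sum_{\mathcal F^-}s_K(x)$, and hence
$$(p-r)(gx-q)+r(hx-q-1)\le\sum_{K\in\mathcal F^-}s_K(x). \tag{3}$$
If $hx\ge q+1$, then (3) gives (2). If $hx\le q$, then $gx\le q$, which also gives (2). Every integer point falls under one of these cases. □

The proof shows that (2) is a *split cut* of $Fract(G)$: it is valid on both sides of a disjunction $hx\le q$ or $hx\ge q+1$, with $h$ and $q$ integral.

For $\mathcal F^-=\emptyset$, inequality (2) is the mixed-integer rounding strengthening of (1); see [12]. It dominates (1), because $f(d)\ge0$ for $d\ge0$, $f(p-1)=\frac{p-r-1}{p-r}$, and $f(d)\ge1$ for $d\ge p$.

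We mostly need the case $p=2r$, which corresponds to the balanced split cuts of [2]. Let $\|d\|$ be the distance from $d$ to the nearest multiple of $p$. Then $pf(d)=d-\|d\|$. Since $dx=n-\sum_{\mathcal F^+}s_K+\sum_{\mathcal F^-}s_K$, inequality (2) becomes
$$\sum_{K\in\mathcal F^+}s_K(x)+\sum_{K\in\mathcal F^-}s_K(x)+\sum_v\|d_v\|\,x_v\ \ge\ r. \tag{4}$$

Call an affine function *odd* if its linear coefficients are even integers and its constant term is an odd integer.

**Lemma 4.2** *Let $\bar x\in Fract(G)$. Suppose that $\mu$ and $\nu$ are rational, that $\sum_K\mu_Ks_K+\sum_v\nu_vx_v$ is odd, and that its cost*
$$\sum_K|\mu_K|\,s_K(\bar x)+\sum_v|\nu_v|\,\bar x_v$$
*is less than 1. Then $\bar x$ violates an inequality (2) with $p=2r$.*

*Proof.* Let $r$ be a common denominator of the $\mu_K$, and let $p=2r$. Put $r|\mu_K|$ copies of $K$ into $\mathcal F^+$ or $\mathcal F^-$, according to the sign of $\mu_K$. Since $\sum_K\mu_K$ is odd, $n\equiv r\pmod p$. Since $\nu_v-d_v/r$ is even, $\|d_v\|\le r|\nu_v|$. So $\bar x$ violates (4). □

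Oriolo [14] observed that one Chvátal–Gomory round need not produce all inequalities (1). The distance between signed and unsigned inequalities is much larger.

Let $R$ be a convex set with $STAB(G)\subseteq R\subseteq Fract(G)$. A *round of unsigned rounding* adds to $R$ the inequality $\sum_vf(d_v)x_v\le\lfloor n/p\rfloor$, for every $p$ and every integral inequality $dx\le n$ valid for $R$. Call the result $R'$. It still contains $STAB(G)$, by the proof of Theorem 4.1. A round includes all Chvátal–Gomory cuts, and the first round from $Fract(G)$ includes all inequalities (2) with $\mathcal F^-=\emptyset$.

The graphs in the next theorem are gluings of constricted frames, so by Theorem 5.1 the inequalities (2) describe their SSP at once. The proof follows the Diophantine approach of Rothvoß and Sanità [17].

**Theorem 4.3** *Let $\alpha_1<\dots<\alpha_m$ be the first $m$ odd primes. Let $G$ be the complete join of holes $C_i$ of length $2\alpha_i+1$, and let $N=|V(G)|$. Then $\Omega(\sqrt{N/\log N})$ rounds of unsigned rounding are needed to reach $STAB(G)$ from $Fract(G)$.*

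*Proof.* Let $u$ have the value $\frac{\alpha_i}{m(2\alpha_i+1)}$ on $C_i$. Then $u\in STAB(G)$, and $u$ satisfies the valid inequality $\sum_ix(C_i)/\alpha_i\le1$ with equality. So $(1+\varepsilon)u\notin STAB(G)$ for all $\varepsilon>0$. On the other hand, $(1+\frac1{2\alpha_m})u\in Fract(G)$. Put $M=6\alpha_m^3+1$.

*Claim. Let $0<\varepsilon\le1$ and $(2/\varepsilon)^3\le\lceil m/2\rceil!$. If $(1+\varepsilon)u\in R$, then $(1+\varepsilon/M)u\in R'$.*

The point lies in $R$ by convexity. Suppose that it violates a new inequality $gx\le q$, and let $h=\lceil g\rceil$ and $t=gu$. Then $q\ge0$ and $t\le q<(1+\varepsilon/M)t$, so $t>0$ and $q\ge1$.

The point $(1+\varepsilon)u$ also violates the inequality. Inequality (3) holds on $R$ with right-hand side zero, so
$$(1+\varepsilon)hu<q+1<(1+\varepsilon/M)t+1.$$
It follows that
$$(h-g)u+(M-1)(q-t)<1\quad\text{and}\quad q<\frac{1+\varepsilon/M}{\varepsilon-\varepsilon/M}\le\frac2\varepsilon .$$

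Let $\bar g_i,\bar h_i$ be the averages of $g,h$ on $C_i$. Put $\tau_i=\alpha_i(\bar h_i-\bar g_i)$ and $\delta_i=q-\alpha_i\bar g_i$. These numbers are non-negative, and the average over $i$ of $\tau_i+(M-1)\delta_i$ is less than 1. Hence more than $m/2$ indices satisfy $\tau_i+6\alpha_i^3\delta_i<2$. Fix such an index and drop it from the notation.

Over the $2\alpha+1$ maximum stable sets $T$ of $C$, the numbers $q-g(T)$ are non-negative and sum to $(2\alpha+1)\delta$. Any two consecutive vertices form the symmetric difference of two such sets. So any two values of $g$ on $C$ differ by at most $\alpha(2\alpha+1)\delta$, and
$$|\alpha g_v-q|\le3\alpha^3\delta<1\qquad\text{for all } v\in C.$$
In particular $h_v\ge1$. For a vertex $v$ minimizing $h_v-g_v$ we get $|\alpha h_v-q|\le\tau+3\alpha^3\delta<2$. Thus $q\ge2$, and $\alpha$ divides $(q-1)q(q+1)$.

This holds for more than $m/2$ distinct primes. So $q^3>\lceil m/2\rceil!$, a contradiction. *(End of the claim.)*

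Apply the claim with $\varepsilon=1/(2\alpha_mM^j)$ for $j=0,1,\dots$. Since $\alpha_m=O(m\log m)$, its hypothesis holds for $\Omega(m)$ values of $j$. Finally, $N=O(m^2\log m)$. □

## 5 The stable set polytope of a gluing

**Theorem 5.1** *The stable set polytope of a gluing $G$ of a constricted frame $(P,Z)$ is described by:*

- *(i) $x_v\ge0$ for each vertex $v$;*
- *(ii) $x(K)\le1$ for each clique $K$;*
- *(iii) the signed clique family inequalities (2) with $p=2r$.*

*Proof.* Let $\bar x\in Fract(G)$. We show that either $\bar x$ violates (iii) or $\bar x\in STAB(G)$.

*An auxiliary graph.* Obtain $\hat G$ from $P$ by attaching a new vertex $z'$ to each terminal $z$, and making the new vertices of each class pairwise adjacent. Extend every vector $x$ on $V(G)$ to $\hat G$ by
$$x_z=1-x(X_z),\qquad x_{z'}=x(X_z). \tag{5}$$
Then $\bar x\in Fract(\hat G)$. In a colouring of $(\hat G,\bar x)$ the palettes $c(z)$ and $c(z')$ are complementary, so $c(X_z)\subseteq c(z')$. Such a colouring therefore restricts to a colouring of $(G,\bar x)$.

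Take a decomposition as in Lemma 2.4. Extend $H$ to $\hat H$ by adding a *hub node* for each class, joined to $w_z$ for each $z$ in the class. The new edge at $w_z$ has its strip and both its ends equal to $\{z'\}$. New nodes and triangles get empty sets. Conditions 1–3 of a decomposition hold for $\hat G$, and the conclusions of Lemma 2.5 are immediate for the new edges and triangles.

*A matching problem.* For each edge $e=vw$ of $\hat H$, let $a_e,b_e,\kappa_e,\rho_e$ be the numbers of Section 3 for $\bar x$, with $S=\eta(e)$, $A=\eta(e,v)$ and $B=\eta(e,w)$. Add two nodes $m_e,n_e$, and replace $e$ by four edges with weights
$$y_{vw}=\kappa_e,\qquad y_{vm_e}=\rho_e-b_e,\qquad y_{wm_e}=b_e-\kappa_e,\qquad y_{vn_e}=a_e+b_e-\kappa_e-\rho_e .$$
By Lemma 3.2 these are non-negative. They contribute $a_e$ at $v$, $b_e$ at $w$, and at most 1 at each of $m_e$ and $n_e$. The triangle $vwm_e$ has weight $\rho_e$.

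The ends at a node are completely joined to each other, so $y$ satisfies all degree inequalities. By Theorem 2.1, it suffices to prove two claims.

*Claim 1. If $y$ violates an odd set inequality, then $\bar x$ violates (iii).*

Let $W$ be a smallest violating set. Every node of $W$ has at least two neighbours in $W$. Otherwise we could delete it together with its neighbour, or with any other node if it has none, and lose weight at most 1. So $W$ contains no $n_e$, and it contains $m_e$ only if it contains both nodes of $e$.

Let $U=W\cap V(\hat H)$ and $E_1=\{e:m_e\in W\}$. Let $E_0$ be the set of the other edges of $\hat H[U]$. The violation reads
$$|U|+|E_1|-2\sum_{e\in E_0}\kappa_e-2\sum_{e\in E_1}\rho_e<1. \tag{6}$$
Call $e\in E_0$ rigid or loose according to $\kappa_e$, and $e\in E_1$ according to $\rho_e$. Edges at hub nodes are loose.

We show that every cycle of rigid edges has an even number of edges in $E_0$. Such a cycle lies in $H$. By Lemma 3.3, choose a rung for each of its edges, with an odd number of vertices for edges in $E_0$ and an even number for edges in $E_1$. These rungs form an induced cycle of $P$.

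If the number of edges in $E_0$ is odd, this induced cycle is odd. Since $P$ is perfect, it is a triangle. Then there are three rungs, each a single vertex, and all three edges are in $E_0$. Two of these vertices serve as adjacent vertices $z_A,z_B$ for the strip of the third. By Lemma 3.3(iii) the third edge is loose, a contradiction.

Hence there are signs $\sigma_v=\pm1$, for $v\in U$, which differ across every rigid edge of $E_0$ and agree across every rigid edge of $E_1$.

For $e=vw\in E_i$, take $\varphi_e,\gamma_{e,v},\gamma_{e,w}$ from part $(i)$ of Lemma 3.4. By (5), these are functions on $\mathbb R^{V(G)}$. For a loose edge of $E_1$, name its nodes so that $\gamma_{e,w}=0$. Consider the following functions, each with a sign:

| for each | function | sign |
|---|---|---|
| $v\in U$ | $1-\sum_{e\in E_0\cup E_1,\ e\ni v}\gamma_{e,v}$ | $\sigma_v$ |
| $e\in E_0$ and $v\in e$ | $\gamma_{e,v}-\varphi_e$ | $\sigma_v$ |
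| $e=vw\in E_1$ | $\gamma_{e,v}+\gamma_{e,w}-\varphi_e$ | $\sigma_v$ |
| $e=vw\in E_1$ | $1-\varphi_e$ | $-\sigma_v$ |

Their unsigned sum at $\bar x$ is the left-hand side of (6). In their signed sum $\pi$ all the forms $\gamma$ cancel, and
$$\pi=\sum_{v\in U}\sigma_v-\sum_{vw\in E_1}\sigma_v-\sum_{e=vw\in E_0}(\sigma_v+\sigma_w)\varphi_e .$$
In the last sum the rigid edges contribute zero, and the loose edges have integral $\varphi_e$. Since $|U|+|E_1|$ is odd, $\pi$ is odd.

The function of a hub node is $s_K$ for some subset $K$ of the hub, because its forms are pure. Let $\mathcal U$ be the family of these cliques.

Every other function in the table is non-negative on $Fract(P-Z)$. For edges this is Lemma 3.4, and for nodes it holds because the ends at a node are completely joined. By Farkas' lemma, each such function is a non-negative rational combination of the variables $x_v$ and the slacks $s_K$, $K\in\mathcal K$, where $\mathcal K$ is the set of maximal cliques of $P-Z$. (A constant is absorbed by $1=s_K+x(K)$.) Therefore
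$$\pi=\sum_{K\in\mathcal U}\pm s_K+\sum_{K\in\mathcal K}\mu_Ks_K+\sum_v\nu_vx_v , \tag{7}$$
and by (6) this expression has cost less than 1. Lemma 4.2 applies. *(End of the claim.)*

*Claim 2. If $y$ is a convex combination of matchings, then $(\hat G,\bar x)$ has a colouring.*

Give each weighted edge a palette whose measure is its weight, so that edges sharing a node get disjoint palettes. For $e=vw$, consider the four edges that replace $e$. The colours they use at $v$ and at $w$ have measures $a_e$ and $b_e$. The common colours include the palette of $vw$ and avoid that of $vm_e$. So their measure lies between $\kappa_e$ and $a_e+b_e-\rho_e$.

By Lemma 3.2, the union of all strips has a colouring $c$ with $|c(A)|=\omega_{\bar x}(A)$ for every end $A$. It remains to insert the sets $\eta(v)$ and $\eta(D)$.

For each node $v$, the set $\eta(v)$ and the ends at $v$ together induce a perfect graph. Let $c_v$ be a colouring of it. The palettes $L_{e,v}=c_v(\eta(e,v))$ are pairwise disjoint, and $|L_{e,v}|\ge|c(\eta(e,v))|$. After permuting the colours of $c_v$, we may assume that
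$$L_{e,v}\supseteq c(\eta(e,v)).$$
For $e=vw$ put $M_e=L_{e,v}\cap L_{e,w}$. Then $M_e\supseteq c(C_e)$.

For each triangle $D$ of $H$, let $c_D$ be a colouring of $\eta(D)$ together with the three sets $C_e$. For each edge $e$ of $D$ in turn, recolour $\eta(D)\cup C_e$ inside the complement of the palettes of the other two sets. By Lemmas 2.5 and 3.1, this achieves $|c_D(C_e)|=\omega_{\bar x}(C_e)$ for all three edges. The three palettes $M_e$ are pairwise disjoint, so after a permutation
$$c_D(C_e)\subseteq M_e .$$

Now use $c$ on the strips, $c_v$ on $\eta(v)$, and $c_D$ on $\eta(D)$. Conflicts can occur only between $\eta(e,v)$ and $\eta(v)$ inside $L_{e,v}$, or between $C_e$ and $\eta(D)$ inside $M_e$. We remove the conflicts of an edge $e=vw$, with strip $S$ and ends $A,B$, in three steps.

1. *Recolour $S\cup\eta(v)$ inside $L_{e,v}$.* A clique lies in $S$ or in $A\cup\eta(v)$. Its weight in $L_{e,v}$ is that given by $c$ in the first case and by $c_v$ in the second, so it is at most $|L_{e,v}|$. By Lemmas 2.5 and 3.1 the recolouring exists, and the colours of $B$ in $L_{e,v}$ can be kept within $M_e$.

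2. *Recolour $S\cup\eta(w)$ inside $L_{e,w}$* in the same way, keeping the colours of $A$ in $L_{e,w}$ within $M_e$. The weight in $M_e$ of each vertex of $A$ is unchanged. All remaining conflicts of $e$ are now inside $M_e$.

3. *Recolour $S\cup\eta(v)\cup\eta(w)\cup\bigcup_{D\ni e}\eta(D)$ inside $M_e$.* This graph is perfect. Each of its cliques lies in $A\cup\eta(v)$, in $S\cup\eta(w)$, or in some $C_e\cup\eta(D)$. Its weight in $M_e$ is at most $|M_e|$, by step 1, by step 2, or by the choice of $c_D$, respectively.

Throughout, $A$ stays within $L_{e,v}$ and $B$ stays within $L_{e,w}$. The set $\eta(v)$ changes only inside $L_{e,v}$, the set $\eta(w)$ only inside $L_{e,w}$, and $\eta(D)$ only inside $M_e$. So different edges do not interfere, and we end with a colouring of $(\hat G,\bar x)$. *(End of the claim.)* □

The hypothesis on induced trees is exactly the right one.

**Theorem 5.2** *For a frame $(P,Z)$ the following statements are equivalent:*

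1. *$(P,Z)$ is constricted;*
2. *for every gluing $G$ of a disjoint union of copies of $(P,Z)$, the trivial inequalities, the clique inequalities and the inequalities (2) describe $STAB(G)$.*

*If the first statement fails, then the second already fails for eight copies.*

*Proof.* A disjoint union of constricted frames is constricted, so Theorem 5.1 gives one direction.

Conversely, take a minimal induced tree containing three terminals $z_1,z_2,z_3$. Terminals are simplicial, so this tree is a subdivided claw with leaves $z_1,z_2,z_3$. Let $l_i+1$ be the distance in the tree from its centre to $z_i$.

Let $V_8$ be the 8-cycle with its four long diagonals. It is triangle-free and has stability number 3, and its edges split into three perfect matchings $J_1,J_2,J_3$. Take one copy of the frame for each vertex of $V_8$. For each edge in $J_i$, let the two corresponding copies of $z_i$ form a class. All other terminals form singleton classes.

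In the gluing $G$, the non-terminal vertices of the eight trees induce a subdivision $W$ of $V_8$. Each edge of $J_i$ receives $2l_i$ interior vertices. If there are $2l$ interior vertices in all, then $W$ has stability number $3+l$.

Define $\bar x$ to be $2/5$ on the eight centres, alternately $3/5$ and $2/5$ along the interior of each subdivided edge, and zero outside $W$. Then $\bar x(W)=16/5+l$, so $\bar x\notin STAB(G)$. The point satisfies all edge and odd cycle inequalities of $W$, because every odd cycle of $V_8$ has length at least five.

Campêlo and Cornuéjols [1] proved that the split closure of the edge relaxation of a graph equals its Chvátal closure, which is given by the odd cycle inequalities. Since $W$ is triangle-free, $\bar x$ therefore satisfies every inequality (2) of $W$. An inequality (2) of $G$ restricts to one of $W$, by intersecting each clique with $W$. So $\bar x$ satisfies the whole system for $G$. □

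For many frames both the signs and the large values of $p$ can be avoided. The next theorem applies, for instance, when each component of $P-Z$ is an interval graph, a bipartite graph, or the line graph of a bipartite graph.

**Theorem 5.3** *Let $G$ be a gluing of a constricted frame $(P,Z)$, and suppose that the incidence matrix of the maximal cliques of $P-Z$ is totally unimodular. Then $STAB(G)$ consists of the points of $Fract(G)$ that satisfy*
$$\sum_v\Big\lfloor \frac{d_v}2\Big\rfloor x_v\le\frac{|\mathcal F|-1}2 \tag{8}$$
*for every unsigned family $\mathcal F$ of an odd number of cliques. If, moreover, each vertex of $G$ lies in at most three maximal cliques, then the inequalities (1) with $p=2$ suffice.*

*Proof.* Let $\bar x\in Fract(G)\setminus STAB(G)$, and take the expression (7). Keep its first sum fixed. Consider all pairs $(\mu,\nu)$ that lie in a fixed closed orthant containing the given pair and that yield the same linear part as $\pi$.

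By total unimodularity they form an integral polyhedron, on which the cost is an affine function. So the given pair is a convex combination of integer pairs, whose average cost is less than 1. Each integer pair yields a function $\pi+j$ with $j$ an integer, and the average of $j$ is zero.

Put $\theta=\pi(\bar x)$. The cost of an expression bounds its absolute value at $\bar x$, so $|\theta|<1$. For the same reason, a pair with $j\ne0$ has cost at least $|\theta+j|\ge1+\theta j$. If every pair with $j=0$ had cost at least 1, the average cost would be at least 1. Hence we may assume that $\mu$ and $\nu$ in (7) are integral.

Let $\mathcal F$ consist of $\mathcal U$ and the cliques with odd $\mu_K$. Since $\pi$ is odd, $|\mathcal F|$ is odd and $d_v\equiv\nu_v\pmod 2$. So $\bar x$ violates (4) with $p=2$ and $r=1$, and this inequality is (8).

The violation persists if we enlarge all members of $\mathcal F$ to maximal cliques of $G$ and then delete equal members in pairs. Under the additional hypothesis we then have $d_v\le3$ for all $v$, and (8) coincides with (1). □

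## 6 Open questions

The inequalities (2) now describe the SSP for two different reasons: Theorem 5.1 covers gluings, and [9] covers fuzzy circular interval graphs. We have enlarged only the first of these classes. Is there a comparable extension of the second?

Theorem 5.2 characterizes the frames all of whose gluings, with copies allowed, are described by (2). A particular gluing of a frame that is not constricted may still be described by (2), and we have no characterization of the individual graphs with this property.

Finally, Theorems 4.3 and 5.3 leave a gap. For which constricted frames do unsigned families suffice? Frames with a balanced clique matrix are a natural first case.
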